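# A Time–Data Tradeoff for Globally Optimal Hard Thresholding under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Least squares with budgets on features and feature groups is NP-hard, although its feasible set admits a fast exact projection. Hard thresholding uses this projection to reach a neighborhood of the global optimum, whose radius is set by the noise. In this paper we study the cost of reaching the optimum itself. We consider any closed feasible set of statistical complexity $D$, an i.i.d. Gaussian design with $n\ge CD$ samples, Gaussian noise, and a feasible or nearly feasible ground truth. No condition on signal strength is imposed. Our main contributions are: (1) a randomized hard thresholding algorithm that, with probability 0.99, reaches the global optimum to accuracy $\tau$ using $\exp(O(1+D^2/n))\ln^2(2/\tau)$ projections, and that solves bi-level and best subset selection exactly after one refit; (2) a matching lower bound: for $CD\le n\le D^2/C$, there is a distribution over feasible sets on which every algorithm that accesses the set only through projections needs $\exp(\Omega(D^2/n))$ of them.

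**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Theory

**Keywords:** Bi-level selection, best subset selection, hard thresholding, global optimization, average-case complexity

## 1. INTRODUCTION

Many feature selection methods are defined by a discrete optimization problem and computed by a local method. It is natural to ask how much more work it takes to obtain the estimator that was actually defined, and whether additional samples reduce that work.

We consider the linear model $y=A\bar x+\sigma z$, where $A\in\mathbb R^{n\times p}$, $\sigma>0$, and $z\sim N(0,I_n)$ is independent of $A$. The design is called *Gaussian* if its entries are i.i.d. $N(0,1/n)$. Given a closed set $M\subset\mathbb R^p$ with at least two points, the task is

$$\underset{x\in M}{\text{minimize}}\quad f(x)=\tfrac12\|Ax-y\|^2. \tag{1}$$

The motivating case is bi-level selection. The features are partitioned into groups $G_1,\dots,G_{|G|}$, and

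$$M=\big\{x:\ \|x\|_0\le s_1,\ \ \#\{j:x_{G_j}\ne0\}\le s_2\big\}. \tag{2}$$

A single group gives best subset selection, which is NP-hard [14].

Xiang, Yang and Ye [18] showed that the projection onto (2) takes time $O(s_1s_2p+p\log p)$. Under the restricted isometry property (RIP), they proved that iterative hard thresholding [6] approaches a global optimum $x^*$ up to a multiple of $\|y-Ax^*\|$. Their bound vanishes only when the data can be fitted perfectly.

Related guarantees are mainly of two kinds. Those of the first kind retain a tolerance. They give convergence up to the statistical error [2], compare with a sparser competitor [10], or require local regularity and a good starting point [3]. For general sets, the closest work is that of Oymak, Recht and Soltanolkotabi [15], who give time–data tradeoffs for approaching $\bar x$ up to a noise term. Guarantees of the second kind identify the support exactly, but need the nonzero coefficients to be large [19, 20]. Such conditions fail when some signals are weak or the budgets exceed the true sparsity, since the optimum is then decided by near ties among noisy features. Mixed-integer solvers [5] apply in that situation, but may take exponential time.

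To state our results, let $\mathcal S$ be the set of unit vectors that lie in $\operatorname{span}\{x-x'',x'-x''\}$ for some $x,x',x''\in M\cup\{\bar x\}$. Throughout, $D\ge1$ is a number such that

$$\mathbb E\sup_{t\in\mathcal S}\langle\xi,t\rangle^2\le D\qquad\text{and}\qquad \operatorname{dist}(\bar x,M)^2\le\sigma^2D, \tag{3}$$

where $\xi$ is standard Gaussian. The second condition is automatic when $\bar x\in M$. In that case one can take $D=O(s\log(ep/s))$ for $s$-sparse vectors.

Our contributions are: (1) for Gaussian designs with $n\ge CD$, we reach $x^*$ with probability 0.99 using $\exp(O(1+D^2/n))$ projections, up to logarithmic factors in the accuracy; (2) we show that the exponent $D^2/n$ is optimal for algorithms that access a general $M$ only through projections. For best subset selection with $p\ge2s$, exhaustive search costs $e^{\Theta(D)}$, so the exponent is divided by the oversampling ratio $n/D$. We are not aware of a published guarantee of this kind without a condition on signal strength. Running times of the form $\exp(\tilde O(s^2/n))$ were obtained by Ding, Kunisky, Wein and Bandeira for sparse PCA and for certifying the RIP [8, 9], by enumerating small subsets.

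Section 2 presents the algorithm. Section 3 gives two conditions under which it succeeds, and Section 4 shows that random data satisfy them. Section 5 contains the lower bound and Section 6 concludes. The longer proofs are in the Appendix.

For notation, $\|\cdot\|$ is the Euclidean norm, $\Pi(u)$ is any nearest point of $M$ to $u$, and $W=A^TA-I$. For a set $T$, we write $w(T)=\mathbb E\sup_{t\in T}|\langle\xi,t\rangle|$ and $\operatorname{rad}(T)=\sup_{t\in T}\|t\|$, so that $\operatorname{rad}(T)^2\le2w(T)^2$. The letters $c,C$ denote positive absolute constants that may change between lines, while numbered constants are fixed. Running times count operations on real numbers.

## 2. OPTIMIZATION ALGORITHM

Algorithm 1 maintains a list of feasible points and refines it at geometrically decreasing scales $\Delta$.

---
**Algorithm 1** Perturbed hard thresholding with a pruned list

**Input:** $A$, $y$, $x^0\in M$, parameters $\varepsilon,\lambda>0$, accuracy $\tau\in(0,1)$, failure level $\eta\in(0,1)$
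**Output:** a point $\hat x\in M$

1. Set $N=\lceil2e^{C_0\varepsilon\lambda}\rceil$, $K=\lceil\log_4((1+2\varepsilon\lambda)/\tau)\rceil$, $\Delta=(1+2\varepsilon\lambda)f(x^0)$ and $\mathcal L=\{x^0\}$.
2. Repeat $K$ times:
   - **Branch.** For each $x\in\mathcal L$, generate $N\lceil\ln(2K/\eta)\rceil$ independent candidates
   $$x'=\Pi\Big(x-\frac{\nabla f(x)-g}{1+2\varepsilon}\Big),\qquad g\sim N\Big(0,\frac{\Delta}{400\lambda}I_p\Big).$$
   - **Prune.** Scan the candidates in increasing order of $f$. Keep a candidate if its distance to every point already kept exceeds $J=\sqrt{\Delta/(16\varepsilon)}$. Stop once $N$ points are kept.
   - **Update.** Let $\mathcal L$ be the set of kept points, and set $\Delta\leftarrow\Delta/4$.
3. Return the point of $\mathcal L$ with the smallest objective.
---

The branching step is hard thresholding with a slightly damped step-size and a random perturbation. Damping makes $x^*$ stable, but it also pulls the next iterate toward the current one. The perturbation cancels this pull with probability $e^{-O(1+\varepsilon\lambda)}$. Pruning prevents these costs from multiplying across scales.

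The number of projections is at most

$$KN^2\lceil\ln(2K/\eta)\rceil\ \le\ e^{C(1+\varepsilon\lambda)}\,\eta^{-1}\ln^2(2/\tau). \tag{4}$$

The remaining work is polynomial in this number, $n$ and $p$.

*Remark 1.* The algorithm uses $M$ only through $\Pi$. For bi-level selection, $\Pi$ is the dynamic program of [18].

## 3. STRUCTURE OF NEAR-OPTIMAL SOLUTIONS

In this section the data are fixed, and Problem (1) has a unique solution $x^*$. For $v\in M-x^*$, define

$$F(v)=f(x^*+v)-f(x^*),\qquad \Phi_\varepsilon(v)=F(v)+\varepsilon\|v\|^2 .$$

We call the instance **$\lambda$-isolated** if

$$w\Big(\big\{v/\sqrt{F(v)}:\ v\in M-x^*,\ v\neq0\big\}\Big)^2\le\lambda. \tag{5}$$

This bounds the size of the near-optimal set at every scale, and it implies $\|v\|^2\le2\lambda F(v)$. We call the instance **$\varepsilon$-isometric** if

$$|\langle v,Wv'\rangle|\le\tfrac1{10}\sqrt{\Phi_\varepsilon(v)\Phi_\varepsilon(v')}\qquad\text{for all }v,v'\in M-x^*. \tag{6}$$

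Unlike the RIP, condition (6) asks for distortion of order $\varepsilon$ only in directions that lead to near-optimal points.

**LEMMA 1.** *Assume (5) and (6), and let $x\in M$ satisfy $\Phi_\varepsilon(x-x^*)\le\Delta$ with $\Delta>0$. A candidate $x'$ generated from $x$ satisfies $\Phi_\varepsilon(x'-x^*)\le\Delta/16$ with probability at least $\frac12e^{-800\varepsilon\lambda}$.*

PROOF. Put $v=x-x^*$ and $v'=x'-x^*$. The point being projected is at least as close to $x'$ as to $x^*$, so
$$\tfrac{1+2\varepsilon}{2}\|v'\|^2\le\langle(1+2\varepsilon)v-\nabla f(x)+g,\ v'\rangle .$$
Substituting $\nabla f(x)=\nabla f(x^*)+v+Wv$ gives
$$\Phi_\varepsilon(v')-\tfrac12\langle v',Wv'\rangle\le\langle g+2\varepsilon v,v'\rangle-\langle Wv,v'\rangle .$$
Let $\|a\|_*$ be the supremum of $|\langle a,t\rangle|$ over the set in (5). By (6),
$$0.95\sqrt{\Phi_\varepsilon(v')}\le\|g+2\varepsilon v\|_*+0.1\sqrt\Delta .$$
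It therefore suffices to have $\|g+2\varepsilon v\|_*\le0.1\sqrt\Delta$.

By (5) and Markov's inequality, $\|g\|_*\le0.1\sqrt\Delta$ with probability at least $1/2$. For any symmetric set $U$ and any vector $a$,
$$\mathbb P(\xi+a\in U)=e^{-\|a\|^2/2}\,\mathbb E\big[\cosh\langle a,\xi\rangle\,1_{\xi\in U}\big]\ge e^{-\|a\|^2/2}\,\mathbb P(\xi\in U).$$
Here the normalized shift satisfies $\|a\|^2/2=800\lambda\varepsilon^2\|v\|^2/\Delta\le800\varepsilon\lambda$. □

**PROPOSITION 1.** *Let $C_0$ be sufficiently large, and assume (5) and (6). For every $x^0$ and $\tau$, with probability at least $1-\eta/2$, Algorithm 1 returns $\hat x$ with*

$$f(\hat x)-f(x^*)\le\tau f(x^0),\qquad \|\hat x-x^*\|^2\le2\lambda\tau f(x^0). \tag{7}$$

PROOF. If $f(x^0)=0$, then $x^0=x^*$, $g=0$, and the inequality in Lemma 1 shows that every candidate equals $x^*$. Otherwise, we show that $\mathcal L$ always contains a point $x$ with $\Phi_\varepsilon(x-x^*)\le\Delta$. This holds initially because $\Phi_\varepsilon\le(1+2\varepsilon\lambda)F$.

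Suppose it holds at the start of a round. By Lemma 1, except with probability $\eta/(2K)$, some candidate $x'=x^*+v'$ has $\Phi_\varepsilon(v')\le\Delta/16$.

All candidates up to $x'$ in the scanning order have $F\le\Delta/16$. By (5), their differences from $x^*$ form a set of width at most $\sqrt{\lambda\Delta/16}$. By Sudakov's inequality (Appendix A), a $J$-separated subset of them has at most
$$\exp\big(C\lambda\Delta/(16J^2)\big)=e^{C\varepsilon\lambda}<N$$
elements. Hence the scan reaches $x'$.

Some kept point $x''$, possibly $x'$ itself, therefore has $f(x'')\le f(x')$ and $\|x''-x'\|\le J$. It satisfies
$$\Phi_\varepsilon(x''-x^*)\le F(v')+2\varepsilon\|v'\|^2+2\varepsilon J^2\le\Delta/4 .$$
After $K$ rounds we have $\Delta\le\tau f(x^0)$, and (7) follows. □

## 4. CONVERGENCE ANALYSIS

We say that $A$ has the RIP on $\mathcal S$ with constant $\delta$ if $\big|\|At\|^2-1\big|\le\delta$ for all $t\in\mathcal S$. For the set (2) with $\bar x\in M$, the constant $\min\{\delta_{3s_1},\delta^{3s_2}\}$ used in [18] is such a $\delta$.

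### 4.1 Fixed Designs

The noise alone isolates the optimum.

**LEMMA 2.** *Assume (3), and let $A$ be a fixed matrix with the RIP on $\mathcal S$ with constant $1/2$. For every $\lambda>0$, with probability at least $1-CD/\lambda$, Problem (1) has a unique solution and is $\lambda$-isolated.*

The proof is in Appendix B. The idea that random linear perturbations isolate an optimum comes from the isolation lemma [13] and its use in smoothed analysis [4]. See Ota [16] for recent bounds on near-maximizers of Gaussian processes.

**THEOREM 1.** *Assume (3), and let $A$ be a fixed matrix with the RIP on $\mathcal S$ with constant $\delta\in(0,1/2]$. Run Algorithm 1 with $\lambda=C_1D/\eta$ and $\varepsilon=10\delta$. With probability at least $1-\eta$, the optimum is unique and (7) holds. The number of projections is at most $\exp\big(C(1+\delta D)/\eta\big)\ln^2(2/\tau)$.*

PROOF. Lemma 2 gives (5) with probability at least $1-\eta/2$. The RIP on $\operatorname{span}\{v,v'\}$ gives $|\langle v,Wv'\rangle|\le\delta\|v\|\|v'\|$, which implies (6). Now apply Proposition 1 and (4). □

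### 4.2 Gaussian Designs

For a Gaussian design, the RIP holds with $\delta$ of order $\sqrt{D/n}$, so Theorem 1 gives the exponent $D\sqrt{D/n}$. The central step of this paper shows that (6) holds with $\varepsilon$ of order $\delta^2$ when $n\le D^2$.

**LEMMA 3.** *Assume (3), let $A$ be Gaussian, and let $n\ge CD/\eta^2$. Put*

$$\lambda=C_1\max\{D,\sqrt n\}/\eta,\qquad \varepsilon=C_2\lambda/n. \tag{8}$$

*With probability at least $1-\eta/2$, Problem (1) has a unique solution and is both $\lambda$-isolated and $\varepsilon$-isometric.*

The difficulty is that the near-optimal directions depend on $A$. Informally, an $\alpha$-isometric optimum is a fixed point of hard thresholding with damping $\alpha$, and the expected number of relevant fixed points is $e^{O(\alpha\lambda)}$. At any one of them, a distortion of order $\alpha$ has probability $e^{-\Omega(\alpha^2n)}$. We can therefore halve $\alpha$ repeatedly until it reaches order $\lambda/n$. Appendix C gives the proof.

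Combining Lemma 3 with Proposition 1 and (4) gives the main result.

**THEOREM 2.** *Let $M$ be any closed set, assume (3), let $A$ be Gaussian, and let $n\ge CD/\eta^2$. Run Algorithm 1 with the parameters (8), and with any $x^0$ and $\tau$, which may depend on the data. With probability at least $1-\eta$, the optimum $x^*$ is unique and (7) holds. The number of projections is at most*

$$\exp\Big(\frac{C}{\eta^2}\Big(1+\frac{D^2}{n}\Big)\Big)\ln^2\frac2\tau .$$

Besides sparse models, the theorem covers $p_1\times p_2$ matrices of rank at most $r$, with $D=O(r(p_1+p_2))$, and the cube $\{\pm1\}^p$, with $D=p$. In both examples it applies to every $\bar x\in M$ and every noise level.

### 4.3 Exact Bi-level Selection

If $\mathcal S$ lies in a union of $m$ subspaces of dimension at most $k$, then Jensen's inequality and $\mathbb Ee^{\chi_k^2/4}=2^{k/2}$ give

$$\mathbb E\sup_{t\in\mathcal S}\langle\xi,t\rangle^2\le4\ln m+2k. \tag{9}$$

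**COROLLARY 1.** *Let $M$ be the set (2), with groups of size at most $d$, $1\le s_2\le|G|$ and $1\le s_1\le s_2d$. Put*
$$D=20\Big(s_1\ln\frac{es_2d}{s_1}+s_2\ln\frac{e|G|}{s_2}\Big).$$
*Suppose that $A$ is Gaussian, $n\ge CD$, and $\operatorname{dist}(\bar x,M)\le\sigma\sqrt D$. Given $\sigma$, with probability at least $0.99$, the exact solution of Problem (1) can be computed in time*
$$\exp(CD^2/n)\cdot\operatorname{poly}\big(n,p,\ln(2+\|y\|/\sigma)\big).$$

PROOF. There are at most $e^{D/20}$ feasible supports. So $\mathcal S$ lies in at most $e^{3D/20}$ subspaces of dimension at most $3s_1+1$, and (9) gives (3).

Except with probability $2e^{-cn}$, the matrix $A$ has the RIP on $\mathcal S$ with constant $1/2$, by (F4) in Appendix A. Given such an $A$, each coefficient of the least squares fit on a fixed feasible support is Gaussian with variance at least $\sigma^2/2$. There are at most $e^D$ such coefficients. Except with probability $0.002$, all of them exceed $\beta=\sigma e^{-D}/1000$ in absolute value. This includes the nonzero entries of $x^*$, since $x^*$ is the fit on its own support.

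Apply Theorem 2 with $x^0=0$, $\eta=1/200$ and $\tau=\min\{1/2,\ \beta^2/(2\lambda f(0))\}$. Then $\|\hat x-x^*\|\le\beta$, so the support of $\hat x$ contains that of $x^*$. The least squares fit on the support of $\hat x$ is feasible and has objective at most $f(x^*)$. It therefore equals $x^*$. □

For example, take best subset selection with budget $s$, with $p$ polynomial in $s$ and $n=s^{1+a}$ for a fixed $0<a<1$. The exponential factor is then $\exp(O(s^{1-a}\log^2s))$.

## 5. LOWER BOUND

A *projection algorithm* receives $A$ and $y$ and may use randomness and unlimited computation. It learns about $M$ only by evaluating $\Pi$ at adaptively chosen points. This class includes Algorithm 1. It also includes hard thresholding with any line search, acceleration or restart rule.

**THEOREM 3.** *Let $CD\le n\le D^2/C$, $p=n^5$, $\bar x=0$ and $\sigma=1$, and let $A$ be Gaussian. There is a random finite set $M\ni0$, independent of the data and always satisfying (3), with the following property. Any projection algorithm that makes at most $\exp(cD^2/n)$ projections returns a point $x\in M$ with*
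$$f(x)\le f(x^*)+cD^2/n$$
*with probability at most $1/10$.*

Theorems 2 and 3 together show that the optimal exponent is $\Theta(D^2/n)$ throughout this range.

The hard set is a random spherical code. Its near-optimal points have unusually short images in the directions orthogonal to $y$. A projection can favor large values of one linear function, which is of almost no use in finding such points. The proof is in Appendix D.

## 6. CONCLUSIONS

For Gaussian designs and noise, the number of projections needed to reach the global optimum over a general set has exponent $\Theta(D^2/n)$. The upper bound gives an exact algorithm for bi-level selection with no condition on signal strength.

The results have several limits. The constants are large, and we make no claim about practical speed. The algorithm gives no certificate of optimality. The lower bound concerns general sets accessed through projections, so it does not exclude a faster method tailored to (2). Whether such a method exists is left open, as is the extension of Theorem 2 to non-Gaussian designs.

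# APPENDIX

## A. STANDARD TOOLS

We use the following facts; see [17] for background on the first three.

- **(F1) Sudakov–Fernique.** If $\|a_i-a_j\|\le\|b_i-b_j\|$ for all $i,j$, then $\mathbb E\sup_i\langle\xi,a_i\rangle\le\mathbb E\sup_i\langle\xi',b_i\rangle$ for standard Gaussian vectors $\xi,\xi'$.
- **(F2) Sudakov.** If $m$ points have pairwise distances at least $J$, then $\mathbb E\max_i\langle\xi,a_i\rangle\ge cJ\sqrt{\ln m}$.
- **(F3) Gaussian Poincaré inequality.** An $L$-Lipschitz function of $\xi$ has variance at most $L^2$. Its mean and median therefore differ by at most $L$.
- **(F4) Matrix deviation [11].** Let $H$ be an $m\times p$ matrix with i.i.d. $N(0,1)$ entries, let $T$ be bounded, and let $u\ge0$. With probability at least $1-2e^{-u^2}$,
$$\sup_{t\in T}\big|\|Ht\|-\sqrt m\|t\|\big|\le C\big(w(T)+u\operatorname{rad}(T)\big).$$
- **(F5) Hardy–Littlewood [12].** For a finite measure $\mu$ on $\mathbb R$, the set of $\theta$ with $\sup_{s>0}\mu([\theta-s,\theta+s])/s>t$ has length at most $C\mu(\mathbb R)/t$.

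Conditions (3), (5) and (6) are invariant under the substitution $x\mapsto(x-\bar x)/\sigma$. From now on we take $\bar x=0$, $\sigma=1$ and $y=z$.

## B. PROOF OF LEMMA 2

**The value function.** The RIP makes $f$ coercive on $M$ and $A$ injective on $M$. For $a\in\mathbb R^n$, define
$$V(a)=\sup_{x\in M}\Big(\langle a,Ax\rangle-\tfrac12\|Ax\|^2\Big),\qquad \nu(a)=\sup_{x\in M\setminus\{0\}}\frac{|\langle a,Ax\rangle|}{\|x\|}.$$
The function $V$ is convex and satisfies $|V(a)|\le\nu(a)^2+D$. The upper bound uses $\|Ax\|^2\ge\|x\|^2/2$, and the lower bound uses a point of $M$ of norm at most $\sqrt D$.

Differences of the vectors $\pm x/\|x\|$ are multiples of elements of $\mathcal S$. Hence (F1) and (F3) give $\mathbb E\nu(z)^2\le3D$.

For each optimum $x^*$, the vector $Ax^*$ is a subgradient of $V$ at $z$. Since $V$ is differentiable almost everywhere, $x^*$ is almost surely unique.

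**Reduction to second differences.** Let $z'$ be an independent copy of $z$, and put
$$Z=\sup_{v\in M-x^*,\,v\ne0}\frac{\langle z',Av\rangle^2}{F(v)}.$$
For every real $s$,
$$V(z+sz')-V(z)-s\langle z',Ax^*\rangle=\sup_{v\in M-x^*}\big(s\langle z',Av\rangle-F(v)\big)\ge0 .$$
Given $v$ with $\langle z',Av\rangle\neq0$, choose $s=2F(v)/\langle z',Av\rangle$, and add the nonnegative expression for $-s$. This yields

$$Z\le4\sup_{s>0}\frac{V(z+sz')+V(z-sz')-2V(z)}{s^2}. \tag{10}$$

**Averaging over rotations.** Define $\phi(a_1,a_2)=V(a_1z+a_2z')$ on $\mathbb R^2$, and let $R=\nu(z)^2+\nu(z')^2+D$. Then $\phi$ is convex and $|\phi(a)|\le R\max\{1,\|a\|^2\}$. It is therefore $18R$-Lipschitz on the disc of radius 2.

Let $e_\theta=(\cos\theta,\sin\theta)$ and $e'_\theta=(-\sin\theta,\cos\theta)$. Put
$$d_\theta(s)=\phi(e_\theta+se'_\theta)+\phi(e_\theta-se'_\theta)-2\phi(e_\theta),\qquad Z_\theta=\sup_{s>0}\frac{d_\theta(s)}{s^2} .$$
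By (10), $Z\le4Z_0$. By rotation invariance of $(z,z')$, all $Z_\theta$ have the same law.

For $s\ge1$ we have $d_\theta(s)\le6Rs^2$. For $s\le1$ we have $\|e_\theta\pm se'_\theta-e_{\theta\pm s}\|\le s^2/2$. Hence the continuous function $\psi(\theta)=\phi(e_\theta)+9R\theta^2$ satisfies
$$\psi(\theta+s)+\psi(\theta-s)-2\psi(\theta)\ge d_\theta(s)\ge0 ,$$
so it is convex. Let $\mu$ be its second derivative, as a measure restricted to $(-5,5)$. The mass of $\mu$ is at most $CR$, and
$$d_\theta(s)\le s\,\mu([\theta-s,\theta+s])\qquad(|\theta|\le\pi,\ 0<s\le1).$$

By (F5), the set $\{\theta\in[-\pi,\pi]:Z_\theta>t\}$ has length at most $CR/t$ when $t\ge6R$. The same bound is trivial when $t<6R$. Taking expectations gives $\mathbb P(Z>t)\le CD/t$.

**From the median to the width.** By Markov's inequality, $\mathbb P(Z>t\mid z)\le1/4$ except for a set of $z$ of probability $CD/t$. Fix a $z$ outside this set, and let $T$ be the set in (5).

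We have $\sqrt Z=\sup_{a\in AT}|\langle z',a\rangle|$. Considering one $a$ at a time shows that $\operatorname{rad}(AT)\le2\sqrt t$. By (F3), $w(AT)\le3\sqrt t$.

Differences of elements of $\pm T$ are multiples of elements of $\mathcal S$. So (F1) gives $w(T)\le\sqrt2\,w(AT)$. Taking $t=\lambda/18$ completes the proof. □

## C. PROOF OF LEMMA 3

The argument uses a change of measure in the spirit of planting [1], together with Gaussian conditioning as in [7].

We choose $C_1$ and $C_2$ large, and then the constant in $n\ge CD/\eta^2$ large enough that $\varepsilon<1/2$. The unnumbered constants below do not depend on $C_2$.

**A typical event.** Let $\mathcal A$ be the event that all of the following hold:

- $A$ has the RIP on $\mathcal S$ with constant $1/20$;
- $\sup_{t\in\mathcal S}\langle z,At\rangle^2\le\lambda$ and $\big|\|z\|^2-n\big|\le\lambda$;
- the optimum is unique and $\lambda$-isolated.

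The vector $A^Tz$ has the law of $\|z\|\xi/\sqrt n$. Thus (F4), Markov's inequality and Lemma 2 give $\mathbb P(\mathcal A)\ge1-\eta/8$.

For $h\in M$, write $r=z-Ah$ and $q=A^Tr$. On $\mathcal A$, comparing $h=x^*$ with a point of $M$ of norm at most $\sqrt D$ gives $\frac14\|h\|^2-\sqrt\lambda\|h\|\le2\lambda$. Consequently,

$$\|h\|\le6\sqrt\lambda,\qquad\big|\|r\|^2-n\big|\le51\lambda,\qquad|\langle q,v\rangle|\le8\sqrt\lambda\,\|v\|\ \ \text{ for } v\in(M-h)\cup\{h\}. \tag{11}$$

In particular, $\|r\|^2\ge n/2$.

Assume for now that $M$ is finite. We show that for $\varepsilon\le\alpha\le1$,

$$\mathbb P\big(\mathcal A\text{ holds, and the instance is }\alpha\text{-isometric but not }\tfrac\alpha2\text{-isometric}\big)\le2e^{-c\alpha^2n}. \tag{12}$$

**Step 1: describing the event through $(r,q)$.** Let $\kappa=1+2\alpha$. For each $h\in M$, define
$$\Psi(v)=\tfrac\kappa2\|v\|^2-\langle q,v\rangle,\qquad A_\perp=\Big(I-\frac{rr^T}{\|r\|^2}\Big)A .$$
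Let $\mathcal E_h$ be the event that (11) holds, that $\Psi(v)>0$ for all nonzero $v\in M-h$, and that the set $T=\{v/\sqrt{\Psi(v)}\}$ formed from these $v$ satisfies
$$\operatorname{rad}(T)^2\le2/\alpha,\qquad w(T)^2\le2\lambda .$$
For fixed $h$, both $\mathcal E_h$ and $T$ depend only on $(r,q)$. Let $\mathcal B_h\subset\mathcal E_h$ be the event that, in addition,
$$\sup_{t,t'\in T}\big|\langle t,(A_\perp^TA_\perp-I)t'\rangle\big|>1/50 .$$

Suppose that $\mathcal A$ holds and the instance is $\alpha$-isometric, and take $h=x^*$. Then $\Psi(v)=\Phi_\alpha(v)-\frac12\langle v,Wv\rangle$, so
$$0.95\,\Phi_\alpha\le\Psi\le1.05\,\Phi_\alpha .$$
Together with (5), this shows that $\mathcal E_h$ holds.

If $\mathcal B_h$ fails, then the identity $W=A_\perp^TA_\perp-I+qq^T/\|r\|^2$ and (11) give
$$|\langle t,Wt'\rangle|\le\frac1{50}+\frac{256\lambda}{\alpha n}\le\frac1{25}\qquad(t,t'\in T).$$
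Since $\Psi\le2.1\,\Phi_{\alpha/2}$, the instance is then $\alpha/2$-isometric. The probability in (12) is therefore at most $\sum_{h\in M}\mathbb P(\mathcal B_h)$.

**Step 2: a change of variables that makes the events disjoint.** For fixed $h$, map $(A,z)$ to $(B,r)$, where
$$r=z-Ah,\qquad B=A+\kappa\,\frac{rh^T}{\|r\|^2}.$$
Outside the null set $r=0$, this is a composition of two shears. It is thus a bijection that preserves Lebesgue measure. In the new variables,
$$q=B^Tr-\kappa h,\qquad A_\perp=\Big(I-\frac{rr^T}{\|r\|^2}\Big)B .$$
The condition $\Psi>0$ says that $h$ is the unique nearest point of $M$ to $h+q/\kappa=B^Tr/\kappa$. The last expression does not involve $h$. So the events $\mathcal E_h$, viewed as sets of pairs $(B,r)$, are **pairwise disjoint**.

Let $\varphi(A,z)\propto\exp(-n\|A\|_F^2/2-\|z\|^2/2)$ be the density of the data. Expanding the squares gives
$$\ln\frac{\varphi(A,z)}{\varphi(B,r)}=\Big(\frac{n\kappa}{\|r\|^2}-1\Big)\langle q,h\rangle+\frac12\Big(\frac{n\kappa^2}{\|r\|^2}-1\Big)\|h\|^2+\frac{\|h\|^2-\|Ah\|^2}2 .$$
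On $\mathcal E_h$, both factors in parentheses are $O(\alpha)$, by (11) and $\lambda/n\le\alpha/C_2$. Also $\|Ah\|\ge\|A_\perp h\|$.

Let $\mathbb P'$ be the law under which $(B,r)$ has density $\varphi$, and put $U_h=\|h\|^2-\|A_\perp h\|^2$. We obtain

$$\mathbb P(\mathcal B_h)\le e^{C\alpha\lambda}\,\mathbb E'\big[e^{U_h/2}\,1_{\mathcal B_h}\big]. \tag{13}$$

**Step 3: conditioning.** Under $\mathbb P'$, condition on $r$ and $B^Tr$, and suppose that $\mathcal E_h$ holds. This fixes $T$. The matrix $A_\perp^TA_\perp$ then has the law of $H^TH/n$, where $H$ is an $(n-1)\times p$ standard Gaussian matrix.

Apply (F4) to the set $\{t\pm t':t,t'\in T\}$, with $u=c_1\alpha\sqrt n$. Except with probability $2e^{-c_1^2\alpha^2n}$, every $a$ in this set satisfies
$$\big|\|A_\perp a\|-\|a\|\big|\le C\big(C_2^{-1/2}+c_1\big)\sqrt\alpha .$$
Since $\|a\|\le\sqrt{8/\alpha}$, taking $c_1$ small and $C_2$ large gives $\big|\|A_\perp a\|^2-\|a\|^2\big|\le1/50$. By polarization, $\mathcal B_h$ then fails. Its conditional probability is therefore at most $2e^{-c_1^2\alpha^2n}$.

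The conditional mean of $e^{U_h}$ is
$$e^{\|h\|^2}\Big(1+\frac{2\|h\|^2}n\Big)^{-(n-1)/2}\le\exp\Big(\frac{\|h\|^2+\|h\|^4}{n}\Big)\le e^{C\alpha\lambda}.$$
Applying the conditional Cauchy–Schwarz inequality in (13) gives
$$\mathbb P(\mathcal B_h)\le2\exp\big(C\alpha\lambda-c_1^2\alpha^2n/2\big)\,\mathbb P'(\mathcal E_h).$$
We have $\alpha\lambda\le\alpha^2n/C_2$, and $\sum_h\mathbb P'(\mathcal E_h)\le1$ by disjointness. This proves (12).

**Step 4: descending through the scales.** Choose $j$ with $2^j\varepsilon\in[1/2,1)$. On $\mathcal A$, the RIP makes the instance $2^j\varepsilon$-isometric. Apply (12) with $\alpha=2^j\varepsilon,2^{j-1}\varepsilon,\dots,2\varepsilon$.

Since $\varepsilon^2n\ge C_2^2/\eta^2$, the failure probabilities sum to at most $\eta/8$. So for finite $M$, the optimum is unique and (6) holds with probability at least $1-\eta/4$.

**Step 5: closed sets.** For general $M$, take finite sets $M_1\subset M_2\subset\dots\subset M$ with dense union, each containing a point of $M$ nearest to $0$. They satisfy (3) with the same $D$. With probability at least $1-\eta/4$, condition (6) holds for infinitely many $M_i$.

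Intersect this event with the event $\mathcal A$ for $M$. The optimal values over $M_i$ converge to $f(x^*)$, so their minimizers converge to $x^*$ by (5). Inequality (6) passes to the limit for points of $\bigcup_iM_i$, and extends to $M$ by continuity. The total failure probability is less than $\eta/2$. □

## D. PROOF OF THEOREM 3

Let $m=\lfloor e^{c_2D}\rfloor$ for a small constant $c_2$, and put $\ell=\ln m$ and $L=\ell^2/n$. By the hypotheses, we may assume that $\ell$, $n/\ell$ and $L$ exceed any fixed constant.

Let $M=\{0,h_1,\dots,h_m\}$, where the $h_i$ are independent with the uniform law $\mu$ on the sphere of radius $\sqrt\ell$. Projections break ties by index. The set $\mathcal S$ lies in at most $(m+1)^3$ planes, so (9) gives (3).

With probability at least $0.99$, the data satisfy
$$0.9\le\|z\|/\sqrt n\le1.1,\qquad \|(n/p)AA^T-I\|_{\rm op}\le Cn^{-2}.$$
Fix such data, and let $P$ be the orthogonal projection onto $z^\perp$. For $h$ on the sphere, $f(h)=f(0)+\ell/2-X(h)-Y(h)$, where
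$$X(h)=\langle z,Ah\rangle-\frac{\langle z,Ah\rangle^2}{2\|z\|^2},\qquad Y(h)=\frac{\ell-\|PAh\|^2}2 .$$
Put $b=1/40$ and $\theta=b\ell/n$, and define the following subset of the sphere:
$$\Gamma=\{h:Y(h)\ge bL/4\}=\{h:\|PAh\|^2\le\ell(1-\theta/2)\}.$$

**Step 1: near-optimal points lie in $\Gamma$.** Write $h_i=\sqrt\ell\,g_i/\|g_i\|$ with $g_i\sim N(0,I_p)$. Then $\tilde g_i=(AA^T)^{-1/2}Ag_i$ is standard Gaussian in $\mathbb R^n$. By concentration of $\|g_i\|$ and $\|\tilde g_i\|$, except with probability $3me^{-n}$,
$$\big\|Ah_i-\sqrt{\ell/n}\,\tilde g_i\big\|\le C\sqrt\ell\,n^{-2}\qquad\text{for all } i .$$
On this event, $X(h_i)$ is within 1 of $\psi(\xi_i)$, and $Y(h_i)$ is within 1 of $\frac\ell2(1-\chi_i/n)$. Here the variables $\xi_i\sim N(0,1)$ and $\chi_i\sim\chi^2_{n-1}$ are all independent, and
$$\psi(t)=\sqrt{\ell/n}\,\|z\|\,t-\frac{\ell t^2}{2n}.$$
The function $\psi$ increases on $(-\infty,2\sqrt\ell]$. On $[0,2\sqrt\ell]$, its slope lies in $[0.8\sqrt\ell,1.1\sqrt\ell]$.

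Define $t_0$ by $\mathbb P(\xi_i>t_0)=1/m$, so that $\sqrt\ell\le t_0\le\sqrt{2\ell}$. We use the inequality

$$\mathbb P(\xi_i>t+s)\le e^{-ts}\,\mathbb P(\xi_i>t)\qquad(s,t\ge0). \tag{14}$$

It shows that, except with probability $e^{-5}$, all $\xi_i\le t_0+5/\sqrt\ell$. Every $h_i\notin\Gamma$ then satisfies

$$X(h_i)+Y(h_i)\le\psi(t_0)+7+bL/4. \tag{15}$$

Next we find a better point. By (14), $\mathbb P(\xi_i>t_0-4b^2L/\sqrt\ell)\ge e^{2b^2L}/m$. Rescaling the chi-square density gives
$$\mathbb P\big(\chi_i\le(1-\theta)n\big)=(1-\theta)^{(n-1)/2}\,\mathbb E\big[e^{\theta\chi_i/2}1_{\chi_i\le n}\big]\ge ce^{-n\theta^2}=ce^{-b^2L}.$$
For the inequality, we restricted to $\chi_i\in[n-\sqrt n,n]$ and used $\theta\sqrt n\ge1$.

With probability at least $1-\exp(-ce^{b^2L})\ge0.99$, both events occur for some $i$. That point satisfies

$$X(h_i)+Y(h_i)\ge\psi(t_0)-4.4b^2L+bL/2-2=\psi(t_0)+0.39\,bL-2. \tag{16}$$

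By (15) and (16), every $h_i\notin\Gamma$ has objective greater than $f(x^*)+bL/10$. The same holds for the origin, because $\psi(t_0)\ge0.8\ell$.

**Step 2: $\Gamma$ is rare in every spherical cap.** Put $\gamma=2e^{-b^2L/100}$. We claim that every cap $U=\{h:\langle u,h\rangle>a\}$, with $\|u\|=1$, satisfies

$$\mu(\Gamma\cap U)\le\gamma\,\mu(U)+\gamma/m. \tag{17}$$

Write $h=\omega u+\sqrt{\ell-\omega^2}\,h'$, where $h'$ is uniform on the unit sphere of $u^\perp$ and independent of $\omega$. The event $\omega^2>\ell\theta/6$ has probability at most $2e^{-p\theta/12}\le\gamma/m$.

Let $P'$ be the projection onto an $(n-2)$-dimensional subspace orthogonal to $z$ and $Au$. If $h\in\Gamma$ and $\omega^2\le\ell\theta/6$, then $\|P'Ah'\|^2\le1-\theta/3$.

Write $h'=g'/\|g'\|$ with $g'$ standard Gaussian in $u^\perp$. Since $P'Au=0$, the vector $P'Ag'$ has covariance $P'AA^TP'$. Hence, except with probability $e^{-n}$, the quantity $\|P'Ah'\|^2$ is at least $(1-Cn^{-2})/n$ times a $\chi^2_{n-2}$ variable. The chi-square lower tail bound gives
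$$\mathbb P\big(\|P'Ah'\|^2\le1-\theta/3\big)\le e^{-n}+\mathbb P\big(\chi^2_{n-2}\le(1-\theta/4)n\big)\le\gamma .$$
Membership in $U$ depends only on $\omega$, so (17) follows.

**Step 3: projections rarely return a point of $\Gamma$.** Fix the random bits of the algorithm. Append one query at its output, so that any feasible output is returned by some projection. Let $Q$ be the resulting query budget.

For each $i$, run the algorithm with this budget on $M\setminus\{h_i\}$, and let $u_1,\dots,u_Q$ be its queries. The caps
$$U_j=\big\{h:\ \|u_j-h\|<\operatorname{dist}(u_j,M\setminus\{h_i\})\big\}$$
are independent of $h_i$. Almost surely, the run on $M$ agrees with this run until the first $j$ with $h_i\in U_j$, and it returns $h_i$ at that query.

Thus the probability that $h_i$ is ever returned is $\pi_i=\mathbb E\,\mu(\bigcup_jU_j)$. At most $Q$ points are returned, so $\sum_i\pi_i\le Q$. By (17),
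$$\mathbb P(\text{some point of }\Gamma\text{ is returned})\le\sum_{i=1}^mQ\Big(\gamma\pi_i+\frac\gamma m\Big)\le\gamma\,Q(Q+1).$$
This is at most $0.05$ when $Q\le e^{cL}+1$ and $c$ is small. Adding the failure probabilities above gives a total below $1/10$. Since $L=\Theta(D^2/n)$, the theorem follows. □
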